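\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Multiscale Reweighting and the Approximability of Nonconvex Total Variation Models with Separable Data Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global minimization of a nonnegative separable data term plus a prior $\varphi(|u_i-u_{i'}|)$ summed over the edges of an arbitrary weighted graph, with gray levels in a finite set. Reweighted methods seek critical points, whose energy can be arbitrarily far from optimal. For every concave nondecreasing $\varphi$ with $\varphi(0)=0$, we show that one convex weighted total variation problem in lifted variables, followed by randomized rounding, gives expected energy at most $25$ times the global minimum. We then treat every nondecreasing prior on equally spaced levels with $\varphi(0)=0$ and $\varphi(2t)\le K\varphi(t)$, where $K\ge2$. Its approximability is governed by the height $\beta$ of the largest bump of $\varphi(t)/t$. The ratio $(150+K^3)\beta$ is achievable in polynomial time, and the standard linear relaxation has integrality gap at least $\beta/9$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $\beta/40$ is not achievable. The lower bounds use nonconvex data terms. Under the same hypotheses, they show that the known ratio $O(T)$ for $\min\{t^2,T^2\}$ has the optimal order when there are more than $T^2$ levels.
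\end{abstract}

\section{Introduction}
Many restoration and labeling problems in imaging take the form
\begin{equation}\label{general}
\min_u\Big\{f(u)+\sum_{\{i,i'\}\in\mathcal E}c_{ii'}\,g[h(u_i-u_{i'})]\Big\},
\end{equation}
where $(V,\mathcal E)$ is a graph of pixels, $c_{ii'}\ge0$, $f$ measures the fit to the data, $h$ is convex and $g$ is concave. The choice $h(t)=|t|$ gives $\mathrm{TV}^q$ \cite{HW} and the logarithmic, Geman, Laplace and capped penalties. The choice $h(t)=t^2$ gives the truncated quadratic and the Geman--McClure prior.

The usual approach replaces $g$ by its tangent at the current iterate, which leaves a convex weighted problem \cite{CWB,ODBP}. Sun, Jiang, Cheng and Zhu \cite{SJCZ} merged this step with the linearized alternating direction method of multipliers. Their method, ILR-ADMM, has only convex subproblems, and they analyzed its convergence to a critical point under a range condition. Recent work on nonconvex ADMM replaces that condition by subtransversality \cite{LYCM}, and reweighting has also been combined with graph cuts \cite{AHSL}. These results do not compare the energy obtained with the global minimum.

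Such comparisons are known for particular priors when $f$ is separable and there are $k$ gray levels; see \cite{LSH} for a survey. Convex priors can be minimized exactly \cite{Ish}, and the Potts prior within a factor $2$ \cite{BVZ,KT}. For the truncated linear prior, Gupta and Tardos \cite{GT} obtained the factor $4$, and Chekuri, Khanna, Naor and Zosin \cite{CKNZ} improved it to $2+\sqrt2$. The latter paper also gives $O(T)$ for $\min\{t^2,T^2\}$. For $|t|^q$ with $0<q<1$, a coupling of Li and Anantharam \cite{LA} gives $10.55/(1-q)$, which diverges as $q\to1$. For concave penalties in general, the best uniform ratios known to us are the logarithmic ones that hold for all metrics, such as $O(\log k)$ \cite{KT,FRT}. For arbitrary metrics no constant ratio is possible unless $\mathrm P=\mathrm{NP}$ \cite{CN}.

\subsection{Motivating example and problem formulation}
We first show what a critical point can miss, and then state the problem.

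\subsubsection{A motivating example: an arbitrarily poor critical point}
For two pixels and $B>0$, consider
\[
\frac{(u_1-B)^2+(u_2+B)^2}{2B}+\log(1+|u_1-u_2|).
\]
The tangent of the penalty at $u=0$ has slope $1$. The resulting convex total variation problem has the unique solution $u=0$. Thus reweighting, started from the convex solution, never moves. Its energy is $B$, while the point $(B,-B)$ has energy $\log(1+2B)$. The ratio is unbounded, although every subproblem is solved exactly.

This raises two questions. Can convex weighted problems give a global guarantee that is independent of $g$? And for which compositions $g\circ h$ is such a guarantee possible at all?

\subsubsection{Optimization problem and basic assumptions}
Let $\cL\subset\mathbb R$ be a set of $k\ge2$ gray levels, also called labels. We minimize
\begin{equation}\label{model}
F(u)=D(u)+R(u),\quad D(u)=\sum_{i\in V}D_i(u_i),\quad
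R(u)=\sum_{\{i,i'\}\in\mathcal E}c_{ii'}\varphi(|u_i-u_{i'}|)
\end{equation}
over $u\in\cL^V$. Assumption A.1 is always in force, together with A.2 or A.3.

\textbf{A.1} The graph, the weights $c_{ii'}\ge0$ and the functions $D_i:\cL\to[0,\infty)$ are arbitrary.

\textbf{A.2} $\varphi=g$, where $g:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, and $g(0)=0$. A jump at $0$ is allowed.

\textbf{A.3} $\cL=\{0,\dots,k-1\}$, and $\varphi$ is nondecreasing with $\varphi(0)=0<\varphi(1)$. With the convention $\varphi(t)=\varphi(k-1)$ for $t\ge k$, there is $K\ge2$ such that $\varphi(2t)\le K\varphi(t)$ for all integers $t\ge1$.

Every prior $g(t^p)$ with $g$ as in A.2 and $p\ge1$ satisfies A.3 with $K=2^p$. Under A.3, put $\sigma(t)=\varphi(t)/t$ and define the \emph{bump}
\begin{equation}\label{bump}
\beta=\max_{1\le t_1\le t_2\le t_3\le k-1}\ \frac{\sigma(t_2)}{\max\{\sigma(t_1),\sigma(t_3)\}}\ \ge1 .
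\end{equation}
Concave priors and convex priors both have $\beta=1$.

An algorithm has \emph{ratio} $\alpha$ if its output satisfies $\E F(u)\le\alpha\min F$ on every instance. Running times are expected times on rational input, including the values of $\varphi$.

\subsection{Reweighting meets randomized rounding: using all tangents at once}\label{secalg}
Assume A.2. A reweighted step uses one tangent of $g$ on each edge. We use a whole family of tangents, each at its own scale of gray levels.

\emph{Tangents.} Let $\Delta=\{|x-y|:x,y\in\cL\}$. Take the lines through the graph of $g$ at each two consecutive points of $\Delta$, and the horizontal line at height $g(\max\Delta)$. Record the line $t\mapsto b+wt$ as the pair $(b,w)$; both coordinates are nonnegative. Draw $U$ uniformly from $[0,1)$ and round every nonzero coordinate up to the set $\{2^{m+U}:m\in\mathbb Z\}$. Keep only the pairs that are minimal in the coordinatewise order. They can be listed as $(b_j,w_j)$, $0\le j\le J$, with
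\[
0=b_0<b_1<\dots<b_J,\qquad w_0>w_1>\dots>w_J=0 .
\]

\emph{Cells and windows.} Put
\[
A_j=b_j/w_j\quad(0\le j<J),\qquad W_j=2b_{j+1}/w_j\quad(0\le j<J),
\]
and draw $s$ uniformly from $[0,W_{J-1})$. The \emph{$0$-cells} are the points of $\mathbb R$, and the only \emph{$J$-cell} is $\mathbb R$. For $0<j<J$, the \emph{$j$-cells} are the intervals $s+A_j[m,m+1)$, $m\in\mathbb Z$. For $0\le j<J$, the \emph{$j$-windows} are the intervals $s+W_j[m,m+1)$. Lemma \ref{tangent} shows that these partitions are nested. From now on we consider only cells and windows that meet $\cL$.

\emph{The weighted norm.} List the $j$-cells of a $j$-window $I$ from left to right as $Q_1,\dots,Q_r$. Write $z(Q)$ for the left endpoint of $Q$, and put $S_l=Q_1\cup\dots\cup Q_l$. For a signed measure $\xi$ on $\cL$, define
\begin{equation}\label{norm}
N_I(\xi)=3w_j\sum_{l=1}^{r-1}\big(z(Q_{l+1})-z(Q_l)\big)|\xi(S_l)|+2b_{j+1}|\xi(I)| .
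\end{equation}
Let $N_j$ be the sum of $N_I$ over the $j$-windows, and let $N=\sum_{j<J}N_j$. We replace each pixel value by a probability vector $\mu_i$ on $\cL$ and solve
\begin{equation}\label{convex}
\min_{(\mu_i)}\ \sum_{i\in V}\langle D_i,\mu_i\rangle+\sum_{\{i,i'\}\in\mathcal E}c_{ii'}N(\mu_i-\mu_{i'}).
\end{equation}
This is a convex weighted total variation problem for the linear features $\mu_i(S_l)$. It is a linear program of polynomial size.

\begin{algorithm}
\caption{Multiscale reweighting}\label{alg}
\begin{enumerate}
\item Draw $U$ and $s$, and compute a solution $(\mu_i)$ of (\ref{convex}).
\item For every $j<J$ and every $(j+1)$-cell $P$, draw a sequence of pairs $(I,\theta)$. Here $I$ is uniform among the $j$-windows in $P$, and $\theta$ is uniform in $(0,1]$. All draws are independent. The sequences are generated on demand and shared by all pixels.
\item For each pixel $i$, start from $P=\mathbb R$. For $j=J-1,\dots,0$, take the first pair of $P$ with $\theta\le\mu_i(I)$. Replace $P$ by the cell $Q_l\subseteq I$, where $l$ is least with $\theta\le\mu_i(S_l)$.
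\item The final cell is a label. Output it as $u_i$.
\end{enumerate}
\end{algorithm}

\subsection{Contribution and Organization}
For separable data terms, we answer both questions above.
\begin{enumerate}
\item \emph{Concave priors.} Under A.2, Algorithm \ref{alg} runs in polynomial time and satisfies $\E F(u)\le D(v)+25R(v)$ for every image $v$ (Theorem \ref{main1}). To our knowledge, this is the first constant ratio that covers all concave penalties on all graphs. Several of the special-purpose constants quoted above are smaller; the gain here is that one constant serves the entire class.
\item \emph{General priors.} Under A.3, the ratio $(150+K^3)\beta$ is achievable. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $\beta/40$ is not (Theorem \ref{main2}). This determines the approximability of each such prior up to a factor depending only on $K$.
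\item \emph{The role of the inner function.} The smoothing $(|t|+T)^q$ of $\mathrm{TV}^q$ used in \cite{SJCZ} always admits ratio $25$. Under the same hypotheses, the best ratio for the smoothing $(t^2+T^2)^{q/2}-T^q$ can grow as a power of $k$ (Corollary \ref{priors}).
\end{enumerate}
The lower bounds use nonconvex data terms. We do not claim them for least squares.

Section 2 collects the tools. Section 3 proves the two theorems. Section 4 treats real gray levels and compares common priors, and Section 5 concludes.

\section{Preliminaries}
The upper bounds rest on couplings of probability vectors. The hardness result rests on linear equations modulo a prime.

\subsection{Transport costs and samplers}
For probability vectors $\mu,\nu$ on $\cL$, let
\[
\cT_\varphi(\mu,\nu)=\min_\gamma\sum_{x,y}\gamma(x,y)\varphi(|x-y|),
\]
where $\gamma$ ranges over probability vectors on $\cL^2$ with marginals $\mu$ and $\nu$. For $\lambda>0$, consider the linear program
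\begin{equation}\label{lp}
\mathrm{LP}_\lambda=\min_{(\mu_i)}\ \sum_i\langle D_i,\mu_i\rangle+\lambda\sum_{\{i,i'\}\in\mathcal E}c_{ii'}\cT_\varphi(\mu_i,\mu_{i'}).
\end{equation}
The case $\lambda=1$ is the standard relaxation of (\ref{model}) \cite{CKNZ}. Its \emph{integrality gap} is the supremum of $\min F/\mathrm{LP}_1$ over instances with $\min F>0$.

\begin{definition}
A \emph{sampler} is a random map $X$ from probability vectors on $\cL$ to labels such that $X(\mu)$ has law $\mu$ for every $\mu$. It has \emph{ratio} $\alpha$ for $\varphi$ if
\[
\E\varphi(|X(\mu)-X(\nu)|)\le\alpha\,\cT_\varphi(\mu,\nu)\qquad\text{for all }\mu,\nu .
\]
\end{definition}

\begin{proposition}\label{round}
Let $X$ have ratio $\alpha\ge1$. Then the integrality gap is at most $\alpha$. If $(\mu_i)$ solves (\ref{lp}) with $\lambda=\alpha$ and $u_i=X(\mu_i)$, then $\E F(u)\le D(v)+\alpha R(v)$ for every $v\in\cL^V$.
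\end{proposition}
\begin{proof}
Linearity of expectation gives $\E F(u)\le\mathrm{LP}_\alpha$. Testing (\ref{lp}) with point masses gives $\mathrm{LP}_\alpha\le D(v)+\alpha R(v)$. Since $D_i\ge0$, we also have $\mathrm{LP}_\alpha\le\alpha\,\mathrm{LP}_1$.
\end{proof}

The \emph{quantile coupling} applies the inverse distribution functions of two laws on $\mathbb Z$ to one uniform random variable. It is classical that this coupling minimizes the expectation of every convex function of the absolute difference that is nondecreasing; see \cite[Proposition 5]{LA}.

\subsection{Linear equations modulo a prime}
A \emph{system} modulo $p$ consists of equations $z_v-z_{v'}=a$ in $\mathbb Z_p$, with nonnegative weights of total $1$. Let $\Gamma_\rho$ be the probability that two standard normal variables with correlation $\rho$ both exceed their upper $1/p$-quantile. We write UGC for the Unique Games Conjecture \cite{Kh}.

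\begin{lemma}[\cite{KKMO}, using \cite{MOO}]\label{ugc}
Assume UGC, and fix $p\ge2$, $\rho\in(0,1)$ and $\eta>0$. It is NP-hard to distinguish systems in which weight at least $\rho+(1-\rho)/p-\eta$ can be satisfied from those in which weight at most $p\Gamma_\rho+\eta$ can be satisfied.
\end{lemma}

For fixed $p$, the quantity $1-p\Gamma_\rho$ has order $\sqrt{1-\rho}$ as $\rho\to1$. Take $\rho=1-\varepsilon$ and $\eta=\varepsilon/p$. Then there is $\kappa_p>0$ such that, for every sufficiently small $\varepsilon$, it is NP-hard under UGC to distinguish
\begin{equation}\label{gapproblem}
\text{least violated weight}\le\varepsilon\qquad\text{from}\qquad\text{least violated weight}\ge\kappa_p\sqrt\varepsilon .
\end{equation}

\section{Approximation analysis}
The argument has five steps.
\begin{itemize}
\item The selected tangents are geometrically separated and still approximate $g$ (Lemma \ref{tangent}).
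\item The norm $N$ bounds the cost of rounding (Lemma \ref{rounding}).
\item On average, $N$ charges at most $25g(t)$ for a jump of size $t$ (Lemma \ref{jump}). This gives Theorem \ref{main1}.
\item A general prior splits into a concave range and a convex range, with a loss proportional to $\beta$ (Lemma \ref{split}).
\item A bump produces a cycle that the relaxation underestimates, and this cycle encodes addition modulo a prime (Lemmas \ref{link} and \ref{hard}). This gives Theorem \ref{main2}.
\end{itemize}

Several ingredients come from earlier work. A single level of our rounding is the interval rounding of \cite{CKNZ}, and descending through nested cells follows \cite{KT}. Geometric pruning of affine costs, and its randomization, come from buy-at-bulk network design \cite{GMM,GI}. The principle that integrality gaps yield hardness under UGC is due to \cite{MNRS,EVW}. We give a direct reduction because $\varphi$ need not be a metric.

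The new points are the choice of cells and windows from the tangents, the identification of $\beta$, and the matching lower bound. The choice of scales is what makes the losses summable both where $g$ is nearly linear and where it is nearly constant.

Lemmas \ref{tangent}--\ref{jump} assume A.2 and use the notation of Section \ref{secalg}.

\begin{lemma}[Tangents]\label{tangent}
We have $b_{j+1}\ge2b_j$ and $w_{j+1}\le w_j/2$. Every $j$-cell lies in a $j$-window, and every $j$-window lies in a $(j+1)$-cell. For $t\in\Delta$,
\begin{equation}\label{major}
g(t)\le\min_j\,(b_j+w_jt),\qquad \E_U\min_j\,(b_j+w_jt)\le\frac{g(t)}{\ln2}.
\end{equation}
\end{lemma}
\begin{proof}
The ratio of any two nonzero rounded coordinates is a power of $2$. This gives the first two inequalities. The ratios
\[
\frac{W_j}{A_j}=\frac{2b_{j+1}}{b_j}\quad(j>0),\qquad
\frac{A_{j+1}}{W_j}=\frac{w_j}{2w_{j+1}}\quad(j+1<J)
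\]
are therefore positive integers, which proves nestedness.

By concavity and monotonicity, each original line lies above $g$ on $\Delta$. Rounding up preserves this property. For each $t\in\Delta$, some original line equals $g(t)$ at $t$. Rounding multiplies each of its nonzero coordinates by a factor with mean $\int_0^12^x\,dx=1/\ln2$. Finally, some retained pair is coordinatewise at most the rounded pair.
\end{proof}

Write $z_j(x)$ for the left endpoint of the $j$-cell containing $x$. For labels $x,y$ and $j<J$, Lemma \ref{tangent} gives
\begin{align}
g(|x-y|)&\le2b_{j+1}&&\text{if $x,y$ share a $(j+1)$-cell},\label{same}\\
g(|x-y|)&\le3w_j|z_j(x)-z_j(y)|&&\text{if $x,y$ lie in different $j$-cells}.\label{different}
\end{align}
For (\ref{same}), use $b_{j+1}+w_{j+1}A_{j+1}=2b_{j+1}$ when $j+1<J$, and $g\le b_J$ on $\Delta$ when $j+1=J$. For (\ref{different}), put $d=|z_j(x)-z_j(y)|$. Then $d\ge A_j$ and $|x-y|\le d+A_j$, so $g(|x-y|)\le w_j(d+2A_j)\le3w_jd$.

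\begin{lemma}[Rounding]\label{rounding}
Fix $U$ and $s$. Let $X(\mu)$ be the label that steps 2--4 of Algorithm \ref{alg} assign to $\mu$. Then $X$ is a sampler, and
\[
\E g(|X(\mu)-X(\nu)|)\le N(\mu-\nu).
\]
\end{lemma}
\begin{proof}
In a cell $P$ with $\mu(P)>0$, the first pair accepted by $\mu$ is uniform on $\{(I,\theta):\theta\le\mu(I)\}$. Hence $\mu$ moves to a subcell $Q$ with probability $\mu(Q)/\mu(P)$. By induction, it reaches each cell $Q$ with probability $\mu(Q)$. In particular, $X(\mu)$ has law $\mu$.

Put $\xi=\mu-\nu$. If $X(\mu)\ne X(\nu)$, there is exactly one cell in which the two descents part. Fix a $(j+1)$-cell $P$ with $\mu(P),\nu(P)>0$. Both descents reach $P$ with probability at most $\min\{\mu(P),\nu(P)\}$. This event is independent of the sequence attached to $P$.

Consider the first pair of that sequence accepted by at least one of $\mu,\nu$. It is uniform on a set of measure
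\[
Z_P=\sum_{I\subseteq P}\max\{\mu(I),\nu(I)\}\ge\min\{\mu(P),\nu(P)\},
\]
where we use counting measure for $I$ and Lebesgue measure for $\theta$. There are two cases.

Suppose only one of $\mu,\nu$ accepts. For a given window $I$, this happens on a set of $\theta$ of length $|\xi(I)|$. Both final labels lie in $P$, so the cost is at most $2b_{j+1}$ by (\ref{same}).

Suppose both accept, and they move to $Q_m$ and $Q_{m'}$. If they part here, (\ref{different}) bounds the cost by $3w_j|z(Q_m)-z(Q_{m'})|$. This distance is the sum of the gaps $z(Q_{l+1})-z(Q_l)$ over those $l$ for which $\theta$ is at most exactly one of $\mu(S_l)$ and $\nu(S_l)$. For a given $l$, such $\theta$ form a set of length at most $|\xi(S_l)|$.

The expected cost of parting at $P$ is therefore at most
\[
\frac{\min\{\mu(P),\nu(P)\}}{Z_P}\sum_{I\subseteq P}N_I(\xi)\le\sum_{I\subseteq P}N_I(\xi).
\]
Summing over $P$ and $j$ proves the lemma.
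\end{proof}

\begin{lemma}[Cost of a jump]\label{jump}
For all labels $x,y$,
\[
\E_{U,s}\,N(\delta_x-\delta_y)\le\frac{17}{\ln2}\,g(|x-y|)\le25\,g(|x-y|).
\]
\end{lemma}
\begin{proof}
Let $t=y-x>0$, and fix $U$ and $j<J$. By nestedness, $s$ is uniform modulo $W_j$. Let $e_j(x)$ be the right endpoint of the $j$-window containing $x$, and put
\[
d_j(x)=e_j(x)-A_j-z_j(x)\in[0,W_j].
\]
Then
\[
\E_s\,d_j(x)=\frac{W_j-A_j}{2},\qquad \E_s\big(z_j(y)-z_j(x)\big)=t .
\]
The points $x,y$ lie in different $j$-windows with probability at most $t/W_j$.

From (\ref{norm}) we get $N_j(\delta_x)\le3w_jd_j(x)+2b_{j+1}$. The triangle inequality now gives
\begin{equation}\label{long}
\E_sN_j(\delta_x-\delta_y)\le3w_j(W_j-A_j)+4b_{j+1}=10b_{j+1}-3b_j .
\end{equation}

There is a second bound. If $x,y$ share a window, then $N_j(\delta_x-\delta_y)=3w_j(z_j(y)-z_j(x))$. If they do not, then $d_j(x)\le z_j(y)-z_j(x)$ and $d_j(y)\le W_j$, so
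\[
N_j(\delta_x-\delta_y)\le3w_j\big(z_j(y)-z_j(x)\big)+10b_{j+1}.
\]
Consequently,
\begin{equation}\label{short}
\E_sN_j(\delta_x-\delta_y)\le3w_jt+\frac{10b_{j+1}t}{W_j}=8w_jt .
\end{equation}

Fix $r\in\{0,\dots,J\}$. Use (\ref{long}) for $j<r$ and (\ref{short}) for $j\ge r$. By geometric separation,
\[
\E_sN(\delta_x-\delta_y)\le10b_r+7\sum_{j<r}b_j+8t\sum_{j\ge r}w_j\le17b_r+16w_rt .
\]
Minimize over $r$, average over $U$, and apply (\ref{major}). Finally, $17/\ln2<24.6$.
\end{proof}

\begin{theorem}[Concave priors]\label{main1}
Assume A.1 and A.2. Algorithm \ref{alg} runs in expected polynomial time, and its output satisfies
\[
\E F(u)\le D(v)+25R(v)\qquad\text{for every }v\in\cL^V .
\]
Moreover, $g$ has a sampler of ratio $25$ on $\cL$, so the integrality gap of (\ref{lp}) is at most $25$.
\end{theorem}
\begin{proof}
Fix $U$ and $s$. By Lemma \ref{rounding}, the conditional expectation of $F(u)$ is at most the optimal value of (\ref{convex}). That value is at most
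\[
D(v)+\sum_{\{i,i'\}\in\mathcal E}c_{ii'}N(\delta_{v_i}-\delta_{v_{i'}}).
\]
Averaging and applying Lemma \ref{jump} gives the stated bound.

If $\gamma$ has marginals $\mu$ and $\nu$, then $\mu-\nu=\sum\gamma(x,y)(\delta_x-\delta_y)$. Since $N$ is a seminorm, Lemma \ref{jump} gives $\E N(\mu-\nu)\le25\,\cT_g(\mu,\nu)$. Thus $X$, with $U$ and $s$ included in its randomness, has ratio $25$. Proposition \ref{round} bounds the gap.

For the running time, $J\le k^2$ and each level has at most $k$ cells and $k$ windows. A pixel reaches $P$ with probability $\mu_i(P)$. If $P$ has $n_P$ windows, the pixel then inspects $n_P/\mu_i(P)$ pairs on average. Its expected total is at most $\sum_Pn_P\le Jk$.
\end{proof}

\begin{remark}
Exact real random numbers are not needed. Replacing $2^U$ by a rational upper approximation within a factor $1.01$ multiplies the second bound in (\ref{major}) by at most $1.01$. The constant $25$ absorbs this. The variables $s$ and $\theta$ are only compared with rational thresholds.
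\end{remark}

\begin{remark}
We have not optimized $25$. The class A.2 contains the Potts prior, so under UGC no constant below $2$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{KT,MNRS}.
\end{remark}

We now turn to general priors and assume A.3.

\begin{lemma}[Concave and convex ranges]\label{split}
The prior $\varphi$ has a sampler of ratio $(150+K^3)\beta$ that can be evaluated in expected polynomial time.
\end{lemma}
\begin{proof}
Let $M$ minimize $\sigma$ on $\{1,\dots,k-1\}$. Define $g(0)=0$ and
\[
g(t)=\min_{a\in\{1,\dots,M\}}\varphi(a)\Big(1+\frac ta\Big)\qquad(t>0).
\]
This function satisfies A.2. For $t\in\cL$, we claim that
\begin{equation}\label{compare}
g(t)\le2\varphi(t),\qquad\text{and}\qquad\varphi(t)\le\beta g(t)\quad\text{if }t\le M .
\end{equation}
For the first inequality with $t\ge1$, choose $a=\min\{t,M\}$ and use $\sigma(M)\le\sigma(t)$. For the second, a term with $a\ge t$ is at least $\varphi(t)$. If $a<t\le M$, then (\ref{bump}) gives $\sigma(t)\le\beta\sigma(a)$, so the term is at least $\varphi(t)/\beta$.

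Partition $\mathbb Z$ into blocks of $M$ consecutive integers, with a uniformly random shift. Given $\mu$, choose a block by the quantile coupling, with one uniform variable shared by all $\mu$. Then apply an independent copy of the sampler of Theorem \ref{main1} for $g$ to the conditional law of $\mu$ in that block. This copy is also shared by all $\mu$. The result $Y(\mu)$ has law $\mu$.

Fix $\mu,\nu$ and a plan $\gamma$ attaining $\cT_\varphi(\mu,\nu)$.

\emph{The same block is chosen.} Fix the shift and a block $Q$. Put $m=\mu(Q)$, $m'=\nu(Q)$ and $\bar m=\max\{m,m'\}$, and assume $m,m'>0$. The restriction of $\gamma/\bar m$ to $Q^2$ has marginals dominated by the conditional laws $\mu_Q,\nu_Q$. Complete it to a transport plan, paying at most $g(M)$ per unit of remaining mass. This gives
\[
\min\{m,m'\}\,\cT_g(\mu_Q,\nu_Q)\le\sum_{x,y\in Q}\gamma(x,y)g(|x-y|)+g(M)\big(\bar m-\gamma(Q^2)\big).
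\]
The sum over $Q$ of $\bar m-\gamma(Q^2)$ is at most twice the $\gamma$-mass of pairs in different blocks. A pair at distance $t$ lies in different blocks with probability $\min\{1,t/M\}$. Also $g(M)\min\{1,t/M\}\le g(t)$, by concavity and monotonicity. After summing over $Q$ and averaging over the shift, the right side is therefore at most
\[
3\sum_{x,y}\gamma(x,y)g(|x-y|)\le6\,\cT_\varphi(\mu,\nu).
\]
Both laws choose $Q$ with probability at most $\min\{m,m'\}$. By (\ref{compare}) and Theorem \ref{main1}, this case contributes at most $150\beta\,\cT_\varphi(\mu,\nu)$.

\emph{Different blocks are chosen.} For integers $l\ge1$ and $r\ge0$, put
\[
\psi_l=\max_{1\le l'\le l}\frac{\varphi(l'M)}{l'},\qquad \Psi(r)=\sum_{l=1}^r\psi_l .
\]
The function $\Psi$ is convex and nondecreasing. Suppose the chosen block indices differ by $r\ge1$, and put $l=\lceil r/2\rceil$. Then $\Psi(r)\ge l\psi_l\ge\varphi(lM)$. The labels differ by less than $(r+1)M\le4lM$, so their cost is at most $K^2\Psi(r)$.

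The quantile coupling minimizes $\E\Psi(r)$. We may therefore bound this expectation by drawing $(x,y)$ from $\gamma$ and letting $r$ be the difference of their block indices. Put $t=|x-y|$.

If $t<M$, the average of $\Psi(r)$ over the shift is $(t/M)\varphi(M)\le\varphi(t)$.

If $t\ge M$, then $1\le r\le\lceil t/M\rceil$ and $rM\le2t$. For some $l'\le r$, we have $\Psi(r)\le(r/l')\varphi(l'M)$. When $l'M\le t$, definition (\ref{bump}) gives $\sigma(l'M)\le\beta\sigma(t)$, and hence $\Psi(r)\le2\beta\varphi(t)$. When $l'M>t$, we must have $l'=r$, and hence $\Psi(r)\le\varphi(2t)\le K\varphi(t)$.

In every case the bound is at most $K\beta\varphi(t)$. Different blocks therefore contribute at most $K^3\beta\,\cT_\varphi(\mu,\nu)$.
\end{proof}

For the lower bounds, suppose that $\beta\ge6$ and let $t_1,t_2,t_3$ attain (\ref{bump}). Put
\[
\ell=\lceil t_2/t_1\rceil+1,\qquad d=\ell t_1,\qquad\text{so that}\qquad t_1+t_2\le d\le3t_2 .
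\]
Since $\varphi(t_3)\ge\varphi(t_2)$, we have $t_3/t_2\ge\beta$, and thus $t_3/d\ge2$. By Bertrand's postulate there is a prime $p$ with $t_3/(2d)<p\le t_3/d$. Define the \emph{lists}
\[
\cL_l=\{lt_1+md:0\le m<p\}\subseteq\cL\qquad(0\le l\le\ell).
\]
We call $m\in\mathbb Z_p$ the \emph{index} of $lt_1+md$ in $\cL_l$. A pixel \emph{has list} $\cL_l$ if its data term is $0$ on $\cL_l$ and $\varphi(t_2)$ elsewhere.

Let $i,i'$ be pixels with list $\cL_0$. A \emph{link} from $i$ to $i'$ is a path $i=i_0,i_1,\dots,i_\ell,i'$, where each new pixel $i_l$ has list $\cL_l$ and all edges have the same weight. Put $H=9\varphi(t_2)/\beta$.

\begin{lemma}[Links]\label{link}
Consider a link of weight $1$, and labelings that respect the lists.
\begin{enumerate}
\item If $i$ and $i'$ have the same index, the link costs at least $\varphi(t_2)$.
\item If their indices are $m$ and $m+1$ modulo $p$, the interior can be labeled at a cost whose average over $m\in\mathbb Z_p$ is at most $H$.
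\end{enumerate}
Moreover, the integrality gap of (\ref{lp}) is at least $\beta/9$.
\end{lemma}
\begin{proof}
If the index changes along an edge $i_{l-1}i_l$, its labels differ by at least $d-t_1\ge t_2$. Otherwise the label of $i_\ell$ exceeds that of $i$ by $d$. If $i'$ has the same label as $i$, the last edge then has a jump of size $d\ge t_2$. This proves the first claim.

For the second, give every $i_l$ the index $m$. The first $\ell$ edges cost $\varphi(t_1)$ each. The last edge costs nothing unless $m=p-1$, when it costs $\varphi(pd)$. The average is
\[
\ell\varphi(t_1)+\frac{\varphi(pd)}{p}\le d\sigma(t_1)+2d\sigma(t_3)\le\frac{3d\sigma(t_2)}{\beta}\le H .
\]

Finally, identify $i$ with $i'$ to obtain a cycle. Every labeling has energy at least $\varphi(t_2)$, by the first claim or by the cost of leaving a list. Now give each pixel the uniform law on its list. The labelings in the second claim, with $m$ uniform, provide transport plans on all edges. Hence $\mathrm{LP}_1\le H$.
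\end{proof}

\begin{lemma}[Hardness]\label{hard}
Fix $\varphi$ with $\beta\ge40$. If (\ref{model}) has a polynomial-time algorithm of ratio $\beta/40$, then UGC implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lemma}
\begin{proof}
By Markov's inequality, one run returns energy at most $(\beta/36)\min F$ with probability at least $1/10$. By repetition, we may assume that all calls below achieve this bound.

We solve (\ref{gapproblem}) for the prime $p$ chosen above. Let $\omega_e$ be the weight of equation $e$. Give each variable $v$ a weight $\rho_v$ equal to half the total weight of its occurrences, so that $\sum_v\rho_v=1$. Suppose some assignment $z^*$ violates weight at most $\varepsilon$. We assign the variables in rounds. Let $Z$ be the set still unassigned, and suppose $\rho(Z)>0$.

\emph{The instance for one round.} For $v\in Z$ and $m\in\mathbb Z_p$, create a pixel $(v,m)$ with list $\cL_0$. Add a link of weight $\rho_v/p$ from $(v,m)$ to $(v,m+1)$. For each equation $e:z_v-z_{v'}=a$ with $v,v'\in Z$, and each $m$, join $(v,m)$ to $(v',m+a)$ by an edge of weight $\Omega\omega_e/p$, where
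\[
\Omega=\frac{H\rho(Z)}{\varepsilon\varphi(t_3)} .
\]

Give $(v,m)$ the index $z^*_v+m$. By Lemma \ref{link}, the links can be completed at total cost at most $H\rho(Z)$. Satisfied equations cost nothing. Violated ones cost at most $\Omega\varepsilon\varphi(t_3)=H\rho(Z)$ in total. Thus $\min F\le2H\rho(Z)$, and the algorithm returns a labeling with
\begin{equation}\label{returned}
F(u)\le\frac{\beta}{36}\cdot2H\rho(Z)=\frac{\varphi(t_2)\rho(Z)}{2}.
\end{equation}
In particular, this labeling respects every list.

\emph{Decoding.} Let $f_v(m)$ be the index at $(v,m)$. Call $v$ \emph{flat} if $f_v$ is constant. By Lemma \ref{link}, the links of a flat variable cost at least $\rho_v\varphi(t_2)$. Hence the flat variables have total weight at most $\rho(Z)/2$.

If $v$ is not flat, the $p$ cyclic shifts of $f_v$ are distinct, because $p$ is prime. Assign to $v$ the unique value $z_v$ for which $f_v(\cdot-z_v)$ is lexicographically smallest. The flat variables form the next set $Z$.

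Call an equation of this round \emph{broken} unless $f_v(m)=f_{v'}(m+a)$ for all $m$. For an unbroken equation, either both variables are flat, or both are assigned and $z_v-z_{v'}=a$. A broken equation costs at least $\Omega\omega_e\varphi(t_2)/p$. By (\ref{returned}), the broken equations have total weight at most
\[
\frac{p\rho(Z)}{2\Omega}=C_\varphi\varepsilon,\qquad C_\varphi=\frac{p\varphi(t_3)}{2H}.
\]

\emph{Iteration.} After at most $\lceil\log_2(1/\varepsilon)\rceil$ rounds, $\rho(Z)\le\varepsilon$. Assign the remaining variables arbitrarily. The equations lying entirely in this last set have weight at most $\varepsilon$. For any other equation, consider the first round in which one of its variables is assigned. The equation is satisfied unless it is broken in that round. The total violated weight is therefore at most
\[
\varepsilon+C_\varphi\varepsilon\lceil\log_2(1/\varepsilon)\rceil .
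\]
For small fixed $\varepsilon$, this is less than $\kappa_p\sqrt\varepsilon$.

On an arbitrary input, run this many rounds and accept exactly when the procedure produces an assignment violating less than $\kappa_p\sqrt\varepsilon$. This decides (\ref{gapproblem}) in randomized polynomial time.
\end{proof}

\begin{theorem}[Approximability of general priors]\label{main2}
Assume A.1 and A.3, and put $\alpha=(150+K^3)\beta$.
\begin{enumerate}
\item A randomized polynomial-time algorithm returns $u$ with $\E F(u)\le D(v)+\alpha R(v)$ for every $v\in\cL^V$.
\item The integrality gap of (\ref{lp}) lies between $\beta/9$ and $\alpha$.
\item Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each fixed $\varphi$, no polynomial-time algorithm has ratio $\beta/40$ on all instances satisfying A.1.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{split} and Proposition \ref{round}. The lower bounds follow from Lemmas \ref{link} and \ref{hard}. They are trivial when $\beta<9$ and $\beta<40$, respectively.
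\end{proof}

\section{Applications}
We first return to the continuous $\mathrm{TV}^q$ model, and then compare the two usual inner functions. All results in this section are theoretical.

\subsection{Real gray levels and least squares}
Let $\Psi$ be a matrix with $n$ columns and full column rank. Let $\Lambda$ be the largest eigenvalue of $\Psi^\top\Psi$, and $\kappa$ its condition number. For $g$ satisfying A.2, consider
\[
G(u)=\tfrac12\|\Psi u-f\|_2^2+R(u),\qquad u\in\mathbb R^n .
\]
The choice $g(t)=(t+T)^q-T^q$, with $0<q<1$ and $T\ge0$, gives the anisotropic model of \cite{SJCZ} up to a nonnegative additive constant.

\begin{corollary}\label{real}
For every $\delta\in(0,1)$, one call of Algorithm \ref{alg} returns $u$ with
\[
\E G(u)\le\max\{25,\tfrac54\kappa\}\inf G+\frac{\Lambda n\delta^2}{8}.
\]
The number of labels is polynomial in the input size and $\log(1/\delta)$. For denoising, where $\Psi$ is the identity, the factor is $25$ for every $g$.
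\end{corollary}
\begin{proof}
Let $\hat u$ be the least-squares solution, and put $f_0=\frac12\|\Psi\hat u-f\|_2^2$. If $\hat u$ is constant, it is optimal. Otherwise put $D_i(x)=\frac\Lambda2(x-\hat u_i)^2$. For every $v\in\mathbb R^n$,
\begin{equation}\label{sandwich}
\tfrac12\|\Psi v-f\|_2^2-f_0\le D(v)\le\kappa\big(\tfrac12\|\Psi v-f\|_2^2-f_0\big).
\end{equation}
Let $\cL$ consist of the numbers $\hat u_i$ and $\hat u_i\pm2^r\delta$, for integers $r\ge0$, that lie in $[\min\hat u,\max\hat u]$.

Clipping $v$ to this interval increases neither $D$ nor $R$. Next round each clipped $v_i$ to one of its two neighboring labels, without bias, using one uniform threshold for all pixels. Call the result $v'$. This rounding preserves order, so $\E|v'_i-v'_{i'}|=|v_i-v_{i'}|$. Jensen's inequality gives $\E R(v')\le R(v)$.

The gap containing $v_i$ has length at most $\max\{\delta,|v_i-\hat u_i|\}$. The variance of $v'_i$ is at most a quarter of its square. Therefore
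\[
\E D(v')\le\tfrac54D(v)+\Lambda n\delta^2/8 .
\]
Apply Theorem \ref{main1} with competitor $v'$, average, and use (\ref{sandwich}).
\end{proof}

The output can serve as the starting point of any reweighted method. Keeping the better of the initial and final images preserves the guarantee. For a badly conditioned blur the bound is weak, and for a singular blur we make no claim.

\subsection{Comparisons between classical priors}
Let $\cL=\{0,\dots,k-1\}$, let $1\le T\le k-1$ be an integer, and fix $0<q<1$.

\begin{corollary}\label{priors}
The prior $(t+T)^q-T^q$ admits ratio $25$. For each prior below, the integrality gap has the stated order. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, so does the best polynomial-time ratio under A.1.
\[
\begin{array}{ll}
\min\{t^2,T^2\}\ \text{ or }\ t^2/(t^2+T^2):&\quad\min\{T,\;k/T\},\\[3pt]
(t^2+T^2)^{q/2}-T^q:&\quad\min\{T,\;(k/T)^{1-q}\}.
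\end{array}
\]
The implied constants are universal in the first row and depend only on $q$ in the second.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{main1}. The other priors are concave functions of $t^2$, so they satisfy A.3 with $K=4$.

For the truncated quadratic, $\sigma(t)=\min\{t,T^2/t\}$. The triple $(1,T,k-1)$ attains (\ref{bump}), which gives $\beta=\min\{T,(k-1)/T\}$. The Geman--McClure prior is within a factor $2$ of $\min\{t^2,T^2\}/T^2$, so its bump has the same order.

For the last prior, $\sigma(t)$ is comparable to $T^{q-1}\min\{t/T,(T/t)^{1-q}\}$, with constants depending only on $q$. The same triple gives the stated order of $\beta$. Theorem \ref{main2} completes the proof.
\end{proof}

When $k>T^2$, the ratio $O(T)$ of \cite{CKNZ} for the truncated quadratic is therefore optimal in order, under the stated hypotheses. For $T$ of order $\sqrt k$, the best ratio has order $\sqrt k$.

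\section{Conclusion}
For separable data terms on arbitrary weighted graphs, every concave total variation model on finitely many gray levels can be minimized within an expected factor $25$ by one lifted convex weighted problem and a rounding step. For nondecreasing priors with a doubling bound on equally spaced levels, the largest bump of $\varphi(t)/t$ determines the integrality gap, up to a factor depending only on the doubling constant. Under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it also determines the best polynomial-time ratio. We leave open the best constant for concave priors, and whether the lower bound persists for least-squares data terms.

\begin{thebibliography}{99}
\bibitem{AHSL} T. Ajanthan, R. Hartley, M. Salzmann and H. Li, Iteratively reweighted graph cut for multi-label MRFs with non-convex priors, CVPR, 2015; arXiv:1411.6340.
\bibitem{BVZ} Y. Boykov, O. Veksler and R. Zabih, Fast approximate energy minimization via graph cuts, IEEE Trans. Pattern Anal. Mach. Intell. 23 (2001).
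\bibitem{CWB} E. Cand\`es, M. Wakin and S. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, J. Fourier Anal. Appl. 14 (2008).
\bibitem{CKNZ} C. Chekuri, S. Khanna, J. Naor and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem, SIAM J. Discrete Math. 18 (2004).
\bibitem{CN} J. Chuzhoy and J. Naor, The hardness of metric labeling, SIAM J. Comput. 36 (2007).
\bibitem{EVW} A. Ene, J. Vondr\'ak and Y. Wu, Local distribution and the symmetry gap: approximability of multiway partitioning problems, SODA, 2013.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004).
\bibitem{GI} F. Grandoni and G. Italiano, Improved approximation for single-sink buy-at-bulk, ISAAC, 2006.
\bibitem{GMM} S. Guha, A. Meyerson and K. Munagala, A constant factor approximation for the single sink edge installation problem, SIAM J. Comput. 38 (2009).
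\bibitem{GT} A. Gupta and \'E. Tardos, A constant factor approximation algorithm for a class of classification problems, STOC, 2000.
\bibitem{HW} M. Hinterm\"uller and T. Wu, Nonconvex $TV^q$-models in image restoration: analysis and a trust-region regularization-based superlinearly convergent solver, SIAM J. Imaging Sci. 6 (2013).
\bibitem{Ish} H. Ishikawa, Exact optimization for Markov random fields with convex priors, IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003).
\bibitem{Kh} S. Khot, On the power of unique 2-prover 1-round games, STOC, 2002.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007).
\bibitem{KT} J. Kleinberg and \'E. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002).
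\bibitem{LA} C. T. Li and V. Anantharam, Pairwise multi-marginal optimal transport and embedding for earth mover's distance, arXiv:1908.01388.
\bibitem{LSH} M. Li, A. Shekhovtsov and D. Huber, Complexity of discrete energy minimization problems, ECCV, 2016; arXiv:1607.08905.
\bibitem{LYCM} H. Lin, J. Yang, S. Chen and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.
\bibitem{MNRS} R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz, SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling, STOC, 2008.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010).
\bibitem{ODBP} P. Ochs, A. Dosovitskiy, T. Brox and T. Pock, On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision, SIAM J. Imaging Sci. 8 (2015).
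\bibitem{SJCZ} T. Sun, H. Jiang, L. Cheng and W. Zhu, Iteratively linearized reweighted alternating direction method of multipliers for a class of nonconvex problems, arXiv:1709.00483.
\end{thebibliography}

\end{document}
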